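# The Exact Order of Two-Step Methods with Residual-Ratio Weights for Solving Nonlinear Equations or Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two-step Newton-type methods weighted by the ratio $\|F(y_n)\|^2/\|F(x_n)\|^2$ are presented in the recent literature as optimal fourth-order methods for systems. We decide when this is true at a simple solution of a $C^3$ equation in real Banach spaces of dimension at least two. The order is exactly three unless the normalized second derivative has one of three explicit types, in which case it is at least four. The first type is projective. The other two force the residual space to be a Hilbert space, and come from one reducible cubic form and from Cartan's isoparametric cubics in dimensions 5, 8, 14 and 26. We deduce that, for an operator with invertible derivative, order four holds for all right-hand sides if and only if the operator is linear-fractional. Finally, consider analytic weights and an analytic system in Euclidean space whose normalized second derivative lies outside a proper algebraic set. We prove that the computational order of convergence tends to three for almost every initial point near the solution.

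**Keywords:** two-step methods; scalar weights; Banach space; order of convergence; isoparametric cubic; computational order of convergence

**MSC:** 65H10; 65J15; 47J25; 17A30

## 1. Introduction

Let $X$ and $Y$ be real Banach spaces, let $D\subset X$ be open and convex, and let $F:D\to Y$ be Fréchet differentiable. A solution $x^*$ of

$$F(x)=0 \tag{1}$$

is usually computed by some variant of Newton's method

$$x_{n+1}=x_n-F'(x_n)^{-1}F(x_n). \tag{2}$$

A second substep with the same derivative raises the order from two to three [1]. For scalar equations, two values of $F$ and one of $F'$ suffice for order four. This is the bound conjectured by Kung and Traub [2] and proved by Colbrook [3]. The corresponding upper bound for systems was proposed in [4] and proved by Castro Marín [5]. These upper bounds do not decide whether a given method for systems attains order four.

We study the methods that have been put forward as attaining it. For $x_0\in D$ and $n=0,1,2,\ldots$, they read

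$$\begin{aligned} y_n&=x_n-F'(x_n)^{-1}F(x_n),\qquad b_n=\frac{\|F(y_n)\|^2}{\|F(x_n)\|^2},\\ x_{n+1}&=y_n-P(b_n)F'(x_n)^{-1}F(x_n)-Q(b_n)F'(x_n)^{-1}F(y_n).\end{aligned} \tag{3}$$

Cordero et al. [6] use

$$P(b)=\frac{2b}{1+\lambda b},\qquad Q(b)=\frac1{1+\lambda b},\qquad\lambda\in\mathbb R, \tag{4}$$

while Singh and Sharma [7] use a smooth function $\Psi$ and

$$P=\Psi-1,\qquad Q=\Psi,\qquad \Psi(0)=1,\quad\Psi'(0)=2. \tag{5}$$

Argyros, Shakhno and Shakhov [8] placed both choices in one parametric family. They gave local and semi-local convergence criteria in Banach spaces and reported computational order four.

However, the order is not four in general. Take $F(s,t)=(s,\,t+s^2)$ on the Euclidean plane and $\Psi(b)=1+2b$. For $x_n=(s_n,t_n)$, we have $y_n=F(y_n)=F'(x_n)^{-1}F(y_n)=(0,s_n^2)$, and (3) becomes

$$x_{n+1}=-\frac{2s_n^4}{s_n^2+(t_n+s_n^2)^2}\,x_n. \tag{6}$$

Thus, $\|x_{n+1}\|/\|x_n\|^3\to2s_0^4/\|x_0\|^4>0$ for every small $x_0$ with $s_0\neq0$.

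This raises the question of which equations do give order four. We answer it for $C^3$ operators in spaces of dimension at least two, and for a class of weights that contains (4) and (5).

- **Theorem 1** lists all second derivatives for which the order at a simple solution exceeds three. The norm is arbitrary, and the dimension may be infinite.
- **Theorem 2** shows, when $F'$ is invertible on $D$, that order four holds for all right-hand sides exactly when $F$ is linear-fractional. Such equations become linear after a denominator is cleared.
- **Theorem 3** shows that the loss of order is typical for individual sequences. For analytic weights and analytic systems in Euclidean space with a generic second derivative, almost every initial point near $x^*$ gives order exactly three. This remains true if the weights also use the inner product of the two residuals.

The closest earlier work is algebraic. Commutative algebras satisfying $u^3=\beta(u)u$ with a quadratic form $\beta$ are the pseudo-composition algebras of Meyberg and Osborn [9]. The invariance of their form is known; see Elduque and Okubo [10]. Tkachev [11], extending Cartan [12], classified the cubic forms on $\mathbb R^m$ with $\|\nabla c(u)\|^2=9\|u\|^4$. Steps 1 and 5 in the proof of Theorem 1 recover these facts in a form valid in infinite dimension. The additional work in that theorem is to connect them with method (3), to treat degenerate $\beta$, and to show that an arbitrary norm is forced to be a Hilbert norm outside the projective case. To our knowledge, the three theorems are new.

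Sections 2, 3 and 4 prove Theorems 1, 2 and 3, respectively. Section 5 gives examples and explains the computational orders reported in [8]. Section 6 concludes.

## 2. Local Convergence Analysis

We use the following conditions.

**(H₁)** The spaces $X$ and $Y$ have dimension at least two, and $F$ is of class $C^3$ on $D$.

**(H₂)** The real functions $P$ and $Q$ are defined for small $b\ge0$, where $P(b)=2b+O(b^2)$ and $Q(b)=1+O(b)$.

**(H₃)** The point $x^*\in D$ solves (1), and $A=F'(x^*)$ is invertible.

Write (3) as $x_{n+1}=\Phi(x_n)$, with $\Phi(x^*)=x^*$. The method has *order at least $\rho$* at $x^*$ if $\|\Phi(x)-x^*\|/\|x-x^*\|^\rho$ is bounded near $x^*$. The order is *exactly $\rho$* if this ratio also has a positive upper limit at $x^*$.

Define a commutative, generally nonassociative product on $Y$ by

$$uv=\tfrac12F''(x^*)(A^{-1}u,A^{-1}v). \tag{7}$$

We call it the *normalized second derivative*. Set

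$$u^2=uu,\qquad u^3=uu^2,\qquad L_uv=uv,\qquad \beta(u)=\frac{\|u^2\|^2}{\|u\|^2},\qquad\beta(0)=0.$$

**Lemma 1.** *Under (H₁)–(H₃), with $u=A(x-x^*)$,*

$$A(\Phi(x)-x^*)=2\big(u^3-\beta(u)u\big)+O(\|u\|^4). \tag{8}$$

**Proof.** Method (3) commutes with affine changes of the variable $x$, and these leave the residuals unchanged. So we may assume that $X=Y$, $x^*=0$ and $A=I$. Write $O_k$ for $O(\|u\|^k)$. Then

$$F(u)=u+u^2+O_3,\qquad F'(u)^{-1}=I-2L_u+O_2.$$

The Newton point is $y=u^2+O_3$, and $F(y)=y+O_4$. Hence,

$$y-F'(u)^{-1}F(y)=2u^3+O_4,\qquad \sqrt b=\sqrt{\beta(u)}+O_2,\qquad b=\beta(u)+O_3.$$

It follows that $P(b)F'(u)^{-1}F(u)=2\beta(u)u+O_4$ and $(Q(b)-1)F'(u)^{-1}F(y)=O_4$. This proves (8). □

**Remark 1.** In one dimension, $u^3$ and $\beta(u)u$ coincide. A Taylor calculation that handles vectors as scalars therefore cannot detect the leading term of (8).

The following three types of products will occur.

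**(I)** There is a bounded linear functional $\ell$, possibly zero, such that $u^2=\ell(u)u$ for all $u$.

In the other two types, the norm of $Y$ comes from an inner product, the trilinear form $\langle uv,w\rangle$ is symmetric, and $\langle u^2,u\rangle=\kappa\,c(u)$ with $\kappa>0$. The cubic form $c$ determines the product through $u^2=\frac\kappa3\nabla c(u)$.

**(II)** For some unit vector $e$,

$$c(te+v)=t^3-3t\|v\|^2,\qquad t\in\mathbb R,\quad v\perp e. \tag{9}$$

**(III)** Up to a linear isometry, $Y=\mathbb C\oplus\mathbb K^3$ and

$$c(z,u_1,u_2,u_3)=\operatorname{Re}z^3-3\sum_{j=1}^3\langle z,e_j\rangle\|u_j\|^2+3\sqrt3\,\langle u_1\circ u_2,u_3\rangle. \tag{10}$$

Here, $e_1,e_2,e_3$ are the cube roots of unity, and $(\mathbb K,\circ)$ is the algebra of real numbers, complex numbers, quaternions or octonions. These are Cartan's isoparametric cubics, and $\dim Y\in\{5,8,14,26\}$.

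We can now state the classification.

**Theorem 1.** *Assume (H₁)–(H₃). If the product (7) is of type (I), (II) or (III), then method (3) has order at least four at $x^*$. In every other case, its order at $x^*$ is exactly three.*

**Proof.** By Lemma 1 and homogeneity, we must show that the identity

$$u^3=\beta(u)u\qquad\text{for all }u\in Y \tag{11}$$

holds precisely for the three types.

We begin with a divisibility fact. Let $H(u)$ denote $u^2$ or $u^3$, and suppose that $H(u)=h(u)u$ with a scalar function $h$, where $h(0)=0$. In coordinates on any subspace of finite dimension at least two, $u_1H_2=u_2H_1$. So $u_1$ divides $H_1$, and $h=H_1/u_1$ is a polynomial there. Thus, $h$ is a linear or a quadratic form on $Y$, respectively. In particular, type (I) is equivalent to $u^2\in\mathbb Ru$ for all $u$.

In Steps 1–5, assume that (11) holds and that the product is not of type (I). Then $\beta$ is a nonnegative quadratic form. Let $[\cdot,\cdot]$ be its symmetric bilinear form, and put $c(u)=[u^2,u]$.

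*Step 1. The form $[uv,w]$ is symmetric.* Differentiating (11) in the direction $v$ gives

$$u^2v+2u(uv)=\beta(u)v+2[u,v]u. \tag{12}$$

For $v=u^2$, this yields

$$u^2u^2=2c(u)u-\beta(u)u^2. \tag{13}$$

Differentiating (13), we find

$$4u^2(uv)=2c(u)v+2\big([u^2,v]+2[u,uv]\big)u-2[u,v]u^2-2\beta(u)\,uv.$$

Evaluate the left side by (12), with $uv$ in place of $v$. The result is

$$Tv=\big(2[u,uv]-[u^2,v]\big)u+[u,v]u^2,\qquad T=4L_u^3-3\beta(u)L_u+c(u)I.$$

Suppose that $u$ and $u^2$ are independent. Comparing the coefficients of $u^2$ in $L_uTv=TL_uv$ gives $[u,uv]=[u^2,v]$. Such vectors $u$ form a nonempty open set, so this polynomial identity holds for all $u$. Polarization gives

$$[w,uv]+[u,wv]=2[uw,v].$$

Together with its cyclic permutations, this proves the symmetry.

*Step 2. Special planes.* Let $\beta(r)=0$. Then $r^2=0$ and $[r,\cdot]=0$. The definition of $\beta$ therefore gives $\|u^2+2t\,ur\|=\sqrt{\beta(u)}\,\|u+tr\|$. Dividing by $t$ and letting $t\to\infty$, we obtain

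$$2\|ur\|=\sqrt{\beta(u)}\,\|r\|\qquad\text{whenever }\beta(r)=0. \tag{14}$$

Call a subalgebra a *special plane* if it can be identified with $\mathbb C$ so that $\beta(z)=|z|^2$ and the product of $z$ and $w$ is $\bar z\bar w$. We claim that independent vectors $u,u^2$ always span a special plane.

Rescale $u$ so that $\beta(u)=1$ and $c=c(u)\ge0$. By (11) and (13), $(u^2)^3=u^2$. Hence, $\beta(u^2)=1$ and $c\le1$. If $c=1$, then $r=u^2-u\ne0$ satisfies $\beta(r)=0$ and $ur=-r$, contrary to (14).

So $c<1$. Choose $z\in\mathbb C$ with $|z|=1$ and $\operatorname{Re}z^3=c$. Then $z$ and $\bar z^2$ are independent over $\mathbb R$, and $z^4=2cz-\bar z^2$. By (11) and (13), the linear map $u\mapsto z$, $u^2\mapsto\bar z^2$ is the required identification.

In particular, a special plane exists. Its cube roots of unity are idempotents $e_1,e_2,e_3$ with sum zero. Here and below, an idempotent is a vector $e\neq0$ with $e^2=e$.

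*Step 3. The form $\beta$ is positive definite.* Every idempotent $e$ has $\beta(e)=1$, and (12) gives

$$(L_e+I)(2L_e-I)v=0\qquad\text{if }[e,v]=0. \tag{15}$$

Let $\beta(r)=0$, and put $r'=2er-r$. Step 1 gives $[r',\cdot]=0$, while (15) gives $er'=-r'$. By (14), $r'=0$. Thus, $er=r/2$ for every idempotent $e$. Summing over $e_1,e_2,e_3$ shows that $r=0$.

*Step 4. The norm of $Y$ is a multiple of $\sqrt\beta$.* On a special plane, let $f(\varphi)=\|\exp(\mathrm i\varphi)\|$. Since $\|u^2\|=\|u\|$ when $\beta(u)=1$, we have $f(-2\varphi)=f(\varphi)$. Hence, $f(2\pi k/2^n)=f(0)$ for all integers $k$ and $n\ge0$. By continuity, $f$ is constant.

For an idempotent $e$, (15) gives a decomposition, orthogonal for $[\cdot,\cdot]$,

$$Y=\mathbb Re\oplus V_e\oplus W_e,\qquad V_e=\ker(L_e+I),\quad W_e=\ker(2L_e-I).$$

For $v\in V_e$, identity (12) applied to the pair $(v,e)$ reads $(L_e-2I)v^2=\beta(v)e$. Therefore,

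$$v^2=-\beta(v)e\qquad(v\in V_e). \tag{16}$$

So $e$ and any nonzero $v\in V_e$ span a special plane.

Let $e'=te+v+w$ be another idempotent, decomposed as above. Then $t<1$, and

$$1=t^2+\beta(v)+\beta(w),\qquad t=[ee',e']=t^2-\beta(v)+\tfrac12\beta(w).$$

Solving these equations, we find

$$\beta(v)=\tfrac13(1-t)^2,\qquad\beta(w)=\tfrac23(1-t)(1+2t). \tag{17}$$

If $[e,e']=-\frac12$, then $w=0$. In this case, $e$ and $e'$ lie in one special plane and have equal norms. In general, (16) and (17) show that

$$e''=-\frac12e-\frac{3}{2(1-t)}v$$

is an idempotent with $[e'',e]=[e'',e']=-\frac12$. Thus, all idempotents have the same norm, say $1/\kappa$.

A vector with $\beta(u)=1$ either is an idempotent up to sign or lies in a special plane. Consequently, $\beta(u)=\kappa^2\|u\|^2$ on $Y$, and $Y$ is a Hilbert space. After dividing the product by $\kappa$, we may assume that $[\cdot,\cdot]=\langle\cdot,\cdot\rangle$.

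*Step 5. Identification of the cubic.* Fix a special plane $Z$ with idempotents $e_1,e_2,e_3$. The self-adjoint operators $L_{e_j}$ preserve $Z^\perp$. By (15), their restrictions are $\frac12I-\frac32R_j$, where $R_j$ is the orthogonal projection onto $Y_j=V_{e_j}\cap Z^\perp$. Since $e_1+e_2+e_3=0$, we have $R_1+R_2+R_3=I$. Hence,

$$Y=Z\oplus Y_1\oplus Y_2\oplus Y_3$$

is an orthogonal sum. For $z\in Z$ and $u,u'\in Y_j$, it follows from this and (16) that

$$zu=-\langle z,e_j\rangle u,\qquad uu'=-\langle u,u'\rangle e_j.$$

If two of the spaces vanish, say $Y_2=Y_3=\{0\}$, then $V_{e_1}=e_1^\perp$. We obtain type (II).

Otherwise, let $\{j,k,l\}=\{1,2,3\}$, $u\in Y_j$ and $v\in Y_k$. Step 1 and the last display show that $uv$ is orthogonal to $Z$, $Y_j$ and $Y_k$. So $uv\in Y_l$. Moreover, (12) gives $u(uv)=\frac34\|u\|^2v$. Put $u*v=\frac2{\sqrt3}uv$. Then $\|u*v\|=\|u\|\|v\|$. For a unit vector $u\in Y_j$, the map $v\mapsto u*v$ is an isometry of $Y_k$ onto $Y_l$. In particular, all three spaces are nonzero.

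Choose unit vectors $f_1\in Y_1$ and $f_2\in Y_2$, and define a product on $Y_3$ by

$$(u*f_2)\circ(f_1*v)=u*v\qquad(u\in Y_1,\ v\in Y_2).$$

It has the unit $f_1*f_2$, and the norm is multiplicative. The Urbanik–Wright theorem [13] states that a real algebra of any dimension with a unit and a multiplicative norm is isometrically isomorphic to one of the four algebras $\mathbb K$. Identify $Y_1$ and $Y_2$ with $Y_3=\mathbb K$ by $u\mapsto u*f_2$ and $v\mapsto f_1*v$. Expanding $c(z+u_1+u_2+u_3)$ with the above multiplication rules gives (10).

*Step 6. The converse.* For type (I), both sides of (11) equal $\ell(u)^2u$. For the other types, we may take $\kappa=1$. It suffices to show that $\|u^2\|^2=\|u\|^4$, because differentiation and the symmetry of $\langle uv,w\rangle$ then give $u^3=\|u\|^2u$.

For (9), this follows from $(te+v)^2=(t^2-\|v\|^2)e-2tv$.

For (10), put $n_j=\|u_j\|^2$, $s_j=\langle z,e_j\rangle$ and $\tau=\langle u_1\circ u_2,u_3\rangle$. The components of $u^2$ are

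$$\bar z^2-\sum_jn_je_j\qquad\text{and}\qquad-2s_ju_j+\sqrt3\,\nabla_{u_j}\tau,\quad j=1,2,3.$$

We have

$$\langle\bar z^2,e_j\rangle=2s_j^2-|z|^2,\qquad\sum_js_j=0,\qquad\langle u_j,\nabla_{u_j}\tau\rangle=\tau,\qquad\|\nabla_{u_j}\tau\|^2=n_kn_l.$$

Adding the squared norms of the components gives $(|z|^2+n_1+n_2+n_3)^2$, as required. □

**Remark 2.** Every type occurs, since $F(u)=u+u^2$ realizes any bounded commutative product. If the residuals are measured in a non-Hilbert norm, such as the maximum norm, only type (I) remains. For types (II) and (III), the quotient $\|u^2\|/\|u\|^2$ is constant. This gives a quick way to exclude them.

## 3. Convergence Analysis for Varying Right-Hand Sides

Theorem 1 concerns one solution. We next ask whether order four can survive a change of the right-hand side. Replace (H₃) by the following condition.

**(H₄)** The operator $F'(\xi)$ is invertible for each $\xi\in D$.

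Let $D_4$ be the set of $\xi\in D$ such that method (3), applied to $F(x)-F(\xi)=0$, has order at least four at $\xi$. At the other points of $D$, the order is exactly three by Theorem 1.

**Theorem 2.** *Assume (H₁), (H₂) and (H₄). Then $D_4=D$ if and only if*

$$F(x)=F(\xi_0)+\frac{F'(\xi_0)(x-\xi_0)}{1-\ell(x-\xi_0)}\qquad(x\in D) \tag{18}$$

*for some $\xi_0\in D$ and some bounded linear functional $\ell$ such that the denominator does not vanish on $D$.*

*If $F$ is real analytic and is not of this form, then $D_4$ is closed and nowhere dense in $D$. In finite dimension, it then also has Lebesgue measure zero.*

**Proof.** Define the product (7) at each $\xi\in D$, with $\xi$ in place of $x^*$.

Suppose first that (18) holds. Clearing the denominator and differentiating twice shows that $F''(\xi)(h,h)$ is a multiple of $F'(\xi)h$. So every product is of type (I), and $D_4=D$.

Conversely, let $D_4=D$. For $w\in Y$, let $\partial_w$ denote differentiation with respect to $\xi$ in the direction $\hat w=F'(\xi)^{-1}w$. For fixed $u,v\in Y$, we have $\partial_w\hat u=-2F'(\xi)^{-1}(wu)$. Hence,

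$$\partial_w(uv)=\tfrac12F'''(\xi)(\hat w,\hat u,\hat v)-2(wu)v-2u(wv).$$

The symmetry of $F'''$ gives

$$\partial_wL_u-\partial_uL_w=2(L_wL_u-L_uL_w). \tag{19}$$

The points where the product is not of type (I) form an open set. Suppose that it is nonempty. By Theorem 1, $Y$ is a Hilbert space, and all $L_u$ are self-adjoint at every point of this set. There, the left side of (19) is self-adjoint and the right side is skew-adjoint, so both vanish. (This splitting is familiar from Hessian geometry [14].) But on a special plane, the multiplications $z\mapsto\bar z$ and $z\mapsto-\mathrm i\bar z$ do not commute. This is a contradiction.

Thus, type (I) holds everywhere. There are bounded linear functionals $\ell_\xi$ on $X$ such that

$$F''(\xi)(h,k)=\ell_\xi(h)F'(\xi)k+\ell_\xi(k)F'(\xi)h. \tag{20}$$

Taking $k=h$ shows that $\ell_\xi(h)$ is of class $C^1$ in $\xi$.

Let $h\neq0$, and choose $k$ independent of $h$. We compute $F'''(\xi)(h,h,k)$ from (20) in two ways. Differentiating $F''(\xi)(h,h)$ in the direction $k$, the coefficient of $F'(\xi)k$ is $2\ell_\xi(h)^2$. Differentiating $F''(\xi)(h,k)$ in the direction $h$, this coefficient is

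$$\frac{d}{dt}\ell_{\xi+th}(h)\Big|_{t=0}+\ell_\xi(h)^2.$$

Now fix $\xi_0\in D$, and put $\ell=\ell_{\xi_0}$ and $h=x-\xi_0$. The function $\psi(t)=\ell_{\xi_0+th}(h)$ satisfies $\psi'=\psi^2$ on $[0,1]$. So $1-t\ell(h)>0$ and $\psi(t)=\ell(h)/(1-t\ell(h))$. By (20), $f(t)=F(\xi_0+th)$ satisfies $f''=2\psi f'$. Therefore,

$$f'(t)=\frac{F'(\xi_0)h}{(1-t\ell(h))^2},$$

and integration gives (18).

For the last assertions, note that $D_4$ is defined by the equations $\|u\|^2u^3=\|u^2\|^2u$, $u\in Y$. Hence, it is closed. If it contains a ball, then (18) holds on that ball. After the denominator is cleared, this identity extends to $D$ by analyticity. The denominator cannot vanish on $D$, because $F'(\xi_0)$ is injective. So (18) holds on $D$.

In finite dimension, the defining equations are analytic in $\xi$ if $Y$ is Euclidean. Otherwise, Theorem 1 allows us to replace them by the analytic equations $u\wedge u^2=0$. In both cases, $D_4\ne D$ implies that $D_4$ has measure zero. □

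## 4. Analysis of the Computational Order of Convergence

The order in Section 2 refers to the worst direction of approach. An individual sequence might still be faster, because its errors might align with directions in which the leading term of (8) vanishes. We show that this almost never happens for generic systems. The idea of using volume estimates for this purpose comes from complex dynamics; see [15].

We also allow more general weights, under the following conditions.

**(C₁)** $X=Y=\mathbb R^m$ with the Euclidean norm, $m\ge2$, the operator $F$ is real analytic, and (H₃) holds.

**(C₂)** The weights in (3) are $P(a_n,b_n)$ and $Q(a_n,b_n)$, where $a_n=\langle F(x_n),F(y_n)\rangle/\|F(x_n)\|^2$. The functions $P$ and $Q$ are real analytic near $(0,0)$, and

$$Q(0,0)=1,\qquad P(a,a^2)+aQ(a,a^2)=a+2a^2+O(|a|^3). \tag{21}$$

The second relation is the usual condition for order four on scalar equations. The weights (4), and (5) with analytic $\Psi$, satisfy (C₂).

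By (21), for $a^2\le b\to0$,

$$Q=1+2\gamma_1a+O(b),\qquad P=2\gamma_2b+2\gamma_3a^2+O(b^{3/2}),\qquad\gamma_1+\gamma_2+\gamma_3=1.$$

Normalize $x^*=0$ and $A=I$, and put $\alpha(u)=\langle u,u^2\rangle/\|u\|^2$. Since $a=\alpha(u)+O(\|u\|^2)$, the calculation in Lemma 1 gives $\Phi(u)=g(u)+O(\|u\|^4)$, where

$$g(u)=2u^3-2\gamma_1\alpha(u)u^2-2\big(\gamma_2\beta(u)+\gamma_3\alpha(u)^2\big)u. \tag{22}$$

The map $g$ is homogeneous of degree three, and $g(u)=0$ whenever $u^2\in\mathbb Ru$.

Let $S$ be the unit sphere and $\sigma$ its surface measure. Call a product *regular* if the following hold at each $\omega\in S$.

**(R₁)** If $\omega^2\notin\mathbb R\omega$, then $g':S\to\mathbb R^{m\times m}$ is transversal at $\omega$ to the manifold of matrices having the same rank as $g'(\omega)$.

**(R₂)** If $\omega^2\in\mathbb R\omega$, then the function $\xi\mapsto\det g'(\omega+\xi)$ on $\omega^\perp$ has a nonsingular Hessian at $0$.

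**Lemma 2.** *Fix $m\geq 2$ and $\gamma_1,\gamma_2,\gamma_3$. In the vector space $\mathcal A$ of commutative products on $\mathbb R^m$, the nonregular products lie in a proper algebraic subset.*

**Proof.** The nonregular products form a semialgebraic set. So it suffices to show that this set has measure zero.

Suppose that $v=\omega^2$ is independent of $\omega$. Choose a linear functional $\psi$ with $\psi(\omega)=0$ and $\psi(v)=1$. For a matrix $B$, vary the product in the direction

$$(h,k)\mapsto\psi(h)Bk+\psi(k)Bh-\psi(h)\psi(k)Bv.$$

This leaves $\omega^2$ fixed and changes $L_v$ by $B$. Hence, the variation of $g'(\omega)\omega=3g(\omega)$ is $6B\omega$, which is arbitrary.

If $B\omega=0$, then $L_\omega$ is unchanged. Since $g'(\omega)-2L_v$ depends on the product only through $L_\omega$, the variation of $g'(\omega)$ is then $2B$. These two facts show that $g'(\omega)$ is a submersion as a function of the product. By the parametric transversality theorem, almost every product satisfies (R₁).

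For fixed $\omega$, the condition $\omega^2\in\mathbb R\omega$ defines a subspace of codimension $m-1$ in $\mathcal A$. The Hessian determinant in (R₂) is a polynomial on this subspace. To see that it is nonzero, consider

$$(t\omega+\xi)^2=(\gamma_2-1)\|\xi\|^2\omega+t\xi\qquad(\xi\perp\omega).$$

For $t$ near $1$, the components of $g$ along $\omega$ and $\omega^\perp$ are $-2t\|\xi\|^2+O(\|\xi\|^4)$ and $t^2\xi+O(\|\xi\|^3)$. Thus,

$$\det g'(\omega+\xi)=6\|\xi\|^2+O(\|\xi\|^4).$$

So the pairs (product, $\omega$) violating (R₂) form a semialgebraic set of dimension at most $(\dim\mathcal A-m)+(m-1)$. Its projection to $\mathcal A$ has measure zero. □

The function $\|F(r\omega)\|^2/r^2$ is analytic and positive for small $|r|$ and $\omega$ near $S$. Consequently,

$$\Phi(r\omega)=r^3\phi(r,\omega),\qquad\phi(0,\omega)=g(\omega),$$

where $\phi$ is analytic near $\{0\}\times S$ in $\mathbb R\times\mathbb R^m$. Put $d(r,\omega)=\det\partial_\omega\phi(r,\omega)$, with the derivative taken in $\mathbb R^m$. Then $\det\Phi'(r\omega)=r^{2m}d(r,\omega)$.

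**Lemma 3.** *Assume (C₁) and (C₂), and let the product be regular. There are $C,\delta,\tau>0$ such that, for $0<r\le\delta$ and $\varepsilon>0$,*

$$\sigma\{\omega:\|\phi(r,\omega)\|\le\varepsilon\}\le C\varepsilon^\tau, \tag{23}$$

$$\sigma\{\omega:|d(r,\omega)|\le\varepsilon\|\phi(r,\omega)\|^m\}\le C\big(\varepsilon^{2/3}+r\varepsilon^{1/2}\big). \tag{24}$$

**Proof.** By compactness, we may work near a point $\omega_0\in S$. We may also assume that $\varepsilon$ is small.

Regularity excludes $g\equiv0$. Since $S$ is connected, in an analytic chart some component of $g$ has a nonzero directional derivative of some order $k\ge0$ at $\omega_0$. The same derivative of $\phi$ stays away from zero near $(0,\omega_0)$. For $k=0$, (23) is immediate. For $k\ge1$, it follows from Fubini's theorem and the one-variable sublevel estimate [16]: if $|f^{(k)}|\ge1$ on an interval, then $\{|f|\le\varepsilon\}$ has length at most $C_k\varepsilon^{1/k}$.

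We turn to (24). Suppose first that $\omega_0^2\notin\mathbb R\omega_0$, and let $k$ be the corank of $g'(\omega_0)$. There is nothing to prove if $k=0$. Otherwise, $d$ is a nonvanishing factor times the determinant of a $k\times k$ Schur complement $B(r,\omega)$. By (R₁), the entries of $B(r,\cdot)$ are part of a coordinate system on $S$, uniformly for small $r$.

The function $|\det B|^{-2/3}$ is locally integrable on $\mathbb R^{k\times k}$. Indeed, $|\det B|$ is the product of the distances of each column from the span of the preceding ones, and we can integrate one column at a time. Since $\phi$ is bounded, Markov's inequality gives the bound $C\varepsilon^{2/3}$.

Now suppose that $\omega_0^2\in\mathbb R\omega_0$, so that $g(\omega_0)=0$. Euler's identity gives

$$g'(\omega_0+\xi)(\omega_0-2\xi)=3g(\omega_0+\xi)-3g'(\omega_0+\xi)\xi=O(\|\xi\|^2).$$

Hence, $\det g'(\omega_0+\xi)=O(\|\xi\|^2)$. By (R₂), $d(0,\cdot)$ has a nondegenerate critical point on $S$ at $\omega_0$. The Morse lemma with parameters provides coordinates $\eta=\eta(r,\omega)$, vanishing at $(0,\omega_0)$, in which

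$$d=\chi(r)\pm\eta_1^2\pm\cdots\pm\eta_{m-1}^2.$$

For $m\ge3$, the part of a bounded square where $|t\pm\eta_1^2\pm\eta_2^2|\le\varepsilon$ has area $O(\varepsilon\log(1/\varepsilon))$, uniformly in $t$. This proves (24).

For $m=2$, we use $\|\phi\|^2\le C\max\{\eta^2,r^2\}$. The set in (24) is then contained in

$$\{|\chi\pm\eta^2|\le C\varepsilon\eta^2\}\cup\{|\chi\pm\eta^2|\le C\varepsilon r^2\}.$$

These two sets have lengths $O(\varepsilon)$ and $O(r\varepsilon^{1/2})$, respectively. □

The main result of this section applies, by Lemma 2, to all normalized second derivatives outside a proper algebraic set. It places no restriction on the higher derivatives.

**Theorem 3.** *Assume (C₁) and (C₂), and let the product (7) be regular. Then, for almost every $x_0$ in a neighborhood of $x^*$, no iterate equals $x^*$, and there is $\Lambda=\Lambda(x_0)\in(0,\infty)$ such that*

$$\log\|x_n-x^*\|=-\Lambda\,3^n+O(2.8^n). \tag{25}$$

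*In particular, the computational order of convergence satisfies*

$$\lim_{n\to\infty}\frac{\log(\|x_{n+1}-x_n\|/\|x_n-x_{n-1}\|)}{\log(\|x_n-x_{n-1}\|/\|x_{n-1}-x_{n-2}\|)}=3.$$

**Proof.** We keep the normalization $x^*=0$, $A=I$, which changes the left side of (25) by a bounded amount. Choose $K\ge1$ with $\|\phi\|\le K$, and reduce $\delta$ so that $\sqrt K\delta\le\exp(-1)$. For $\|x_0\|\le\delta$, induction gives

$$\|x_k\|\le\min\{\delta,\exp(-3^k)\}.$$

Set $\theta=2.8$. We shall show that, for almost every such $x_0$, there is $M$ with

$$\|x_{k+1}\|\ge\exp(-M\theta^k)\|x_k\|^3\qquad\text{for all }k\geq0. \tag{26}$$

*Step 1. A volume estimate.* Let $d\mu=\|x\|^{-m}dx=r^{-1}dr\,d\sigma$. Where $\Phi\ne0$, the Jacobian of $\Phi$ with respect to $\mu$ is $J=|d|/\|\phi\|^m$.

By Gabrielov's theorem (see [17]), the fibers of a linear projection of a bounded semianalytic set have a uniformly bounded number of connected components. Apply this to the graph of $r^3\phi(r,\omega)$ over $(0,\delta]\times S$. It follows that each point has at most $N$ preimages under $\Phi$ at which $d\ne0$, for some fixed $N$. The area formula now gives

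$$\varepsilon\,\mu(E\cap\{J>\varepsilon\})\le N\mu(\Phi(E)) \tag{27}$$

for measurable sets $E\subset\{0<\|x\|\le\delta\}$ on which $\Phi\neq0$.

*Step 2. The first failure of (26).* Fix a large integer $M$ and $n\ge0$. Let $E_0$ be the set of $x_0$ with $\exp(-M)\le\|x_0\|\le\delta$ for which the inequality in (26) first fails at $k=n$. Put $E_k=\Phi^k(E_0)$ for $k\le n$. On $E_k$,

$$-\log\|x\|\le3^kM\Big(1+\sum_{j\ge0}\theta^j3^{-j-1}\Big)=6M3^k.$$

Set $\nu_k=\mu(E_k)/(M3^k)$. Integrate (23) and (24) with respect to $dr/r$ over this range of radii, and use (27). For a constant $C_0\ge1$ independent of $M$, $n$ and $k$, we obtain

$$\begin{aligned}\nu_n&\le C_0\exp(-\tau M\theta^n),\\ \nu_k&\le C_0\big(\nu_{k+1}/\varepsilon+\varepsilon^{2/3}+\exp(-3^k)\,\varepsilon^{1/2}\big)\qquad(k<n,\ \varepsilon>0).\end{aligned} \tag{28}$$

*Step 3. A majorizing sequence.* Define

$$l_0=2\log(M(n+1)),\qquad l_{k+1}=\max\{\tfrac52l_k,\ 3l_k-2\cdot3^k\}. \tag{29}$$

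The numbers $s_k=l_k/3^k$ satisfy $s_{k+1}=\max\{\frac56s_k,\,s_k-\frac23\}$. Let $h(s)=\exp(s/4)-1$. For $s\geq0$, we have $h(\frac56s)\le\frac56h(s)$ and $h(s-\frac23)\le\exp(-\frac16)h(s)$. Therefore, $h(s_{k+1})\le\exp(-\frac16)h(s_k)$. Since $s\le4h(s)$ and $3\exp(-\frac16)<2.6$,

$$l_n\le4\cdot2.6^n\sqrt{M(n+1)}\le\tau M\theta^n,$$

provided that $M$ exceeds a constant independent of $n$.

We claim that $\nu_k\le9C_0^2\exp(-l_k)$ for $0\le k\le n$. For $k=n$, this follows from (28). Assume it for $k+1$, and choose $\varepsilon=3C_0\exp(l_k-l_{k+1})$. By (29), each of the three terms in parentheses in (28) is at most $3C_0\exp(-l_k)$. This completes the backward induction.

*Step 4. Conclusion.* For $k=0$, the claim gives

$$\mu(E_0)\le\frac{9C_0^2}{M(n+1)^2}.$$

Summing over $n$, we see that (26) fails on a subset of $\{\exp(-M)\le\|x_0\|\le\delta\}$ of $\mu$-measure at most $18C_0^2/M$. Letting $M\to\infty$ shows that almost every $x_0$ satisfies (26) for some $M$.

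For such $x_0\neq0$, the numbers $t_k=-\log\|x_k\|$ satisfy

$$-\log K\le t_{k+1}-3t_k\le M\theta^k.$$

Thus, $t_k/3^k$ converges to a finite limit $\Lambda$, with error $O((\theta/3)^k)$. Moreover, $\Lambda\ge1$, because $t_k\ge3^k$. This proves (25). The last assertion follows because $\|x_{n+1}-x_n\|/\|x_n-x^*\|\to1$. □

**Remark 3.** Theorem 3 makes no claim about individual sequences for nonregular products. Also, "almost every" cannot be dropped from the argument, since sequences confined to an invariant line obey the scalar theory.

## 5. Examples

### 5.1. Example 1: Test Problems with an Invariant Line

Suppose that $F$ maps a line through the origin into itself and that $x_0$ lies on this line. Then $F'(x_n)$ and its inverse preserve the line, and (3) reduces to a scalar iteration. Its order is at least four by Remark 1.

This is the situation in all three experiments of [8] for which computational order four is reported. Each system maps the diagonal into itself, and the initial points are $(-2,-2)$, $(1.5,\ldots,1.5)$ and $(1.8,\ldots,1.8)$.

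The integral equation in [8] does not have this symmetry. For the weights (4), Table 6 of that paper lists the errors $8.52\times10^{-1}$, $5.48\times10^{-3}$ and $1.72\times10^{-9}$ before rounding dominates. These three values give an estimated order of $2.97$.

### 5.2. Example 2: A Cyclic System and Its Computational Efficiency

Consider the system $F_j(x)=x_j^2x_{j+1}-1$ from [8], with indices modulo $m\ge2$, the Euclidean norm, and $x^*=(1,\ldots,1)$. Here,

$$(Ah)_j=2h_j+h_{j+1},\qquad\tfrac12F''(x^*)(h,h)_j=h_j^2+2h_jh_{j+1}.$$

For $h=(1,0,\ldots,0)$ and $u=Ah$, we get $u=(2,0,\ldots,0,1)$ and $u^2=(1,0,\ldots,0)$. So the product is not of type (I), and $\|u^2\|/\|u\|^2=1/5$. For $h=(1,\ldots,1)$, this quotient equals $1/(3\sqrt m)\ne1/5$. By Theorem 1 and Remark 2, the order at $x^*$ is exactly three for every $m\ge2$.

The efficiency index used in [8] is proportional to the logarithm of the order. For $m=300$, replacing $\log4$ by $\log3$ lowers the index of method (3) from $1.493\times10^{-2}$ to $1.183\times10^{-2}$. The three-step method with a frozen derivative has index $1.479\times10^{-2}$ there, so their ranking is reversed.

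### 5.3. Example 3: An Exceptional System in Dimension Five

Let $Y$ be the space of real symmetric $3\times3$ matrices of trace zero, with the Frobenius norm. Using ordinary matrix multiplication, define

$$B(U,V)=\tfrac12(UV+VU)-\tfrac13\operatorname{tr}(UV)I,\qquad F(U)=U+B(U,U).$$

The Cayley–Hamilton theorem gives

$$B(U,B(U,U))=\tfrac16\|U\|^2U,\qquad\|B(U,U)\|^2=\tfrac16\|U\|^4.$$

Thus, (11) holds, and the order at $U=0$ is at least four. This is type (III) with $\mathbb K=\mathbb R$. Since $F$ is not linear-fractional, Theorem 2 shows that the order is exactly three at the small solution of $F(U)=W$ for almost every small $W$.

## 6. Conclusions

For $C^3$ operators in real Banach spaces of dimension at least two, we classified the simple solutions at which residual-ratio weights raise the order of the two-step Newton method above three. They correspond to projective second derivatives, one reducible cubic form on a Hilbert space, and Cartan's four isoparametric cubics. Only linear-fractional operators retain order four for all right-hand sides.

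For analytic systems in Euclidean space with a generic second derivative, order three also holds along almost every sequence that starts near the solution. This is true for all analytic weights satisfying (21), so adding the inner product of the residuals does not restore order four.

Efficiency comparisons for general systems should therefore assign order three to these methods, and numerical checks of the order should use initial points off invariant lines. The behavior of almost every sequence for nonregular second derivatives remains open.
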